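# Error Bounds for Affine Neural Networks by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the approximation theorem of Le Roux and Bengio: a continuous neural network with a piecewise $C^1$ weight function is approximated within $O(h^{-2})$ by an affine neural network with $h$ pieces. The proof replaces the weight function by its local means and joins these by short segments. Its only analytic tool is Taylor's formula for $\tanh$. The original argument uses a second derivative that the hypothesis does not provide, whereas this one never differentiates the weight function. It therefore covers all weight functions of bounded variation, with an explicit constant. It also shows that ordinary neural networks attain the same rate.

## 1 Introduction

In (Le Roux and Bengio, 2007), the hidden units of a neural network are indexed by a real number. Given a weight function $V:[0,1]\to\mathbb{R}^{d+1}$ and scalars $\alpha$ and $\beta$, the network computes

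$$\phi_{V,\alpha,\beta}(x)=\beta+\alpha\int_0^1\tanh(V(z)\cdot\tilde x)\,dz, \tag{1}$$

where $x\in\mathbb{R}^d$ and $\tilde x=(x,1)$. A step function $V$ gives an ordinary network, and a continuous piecewise affine $V$ gives an *affine neural network*.

The main approximation result of that paper is its theorem 2. Let $f^*=\phi_{V^*,\alpha^*,\beta^*}$, where $V^*$ is piecewise $C^1$ with finitely many discontinuities. The theorem asserts that some affine network with $h$ pieces is within $Ch^{-2}$ of $f^*$, with $C$ independent of $h$. As in its proof, the inputs range over a compact set and each piece of $V^*$ is $C^1$ up to its endpoints. (The paper's kernel formula for sign units is an independent result, which we leave aside.)

The original proof interpolates $V^*$. It combines a stability theorem, stated without proof, with the interpolation remainder formula, coordinatewise estimates and a mesh adapted to the discontinuities. Its constant contains the maximum of the *second* derivative of $V^*$, so it does not reach the stated hypothesis. We will see that its construction can in fact miss the rate $h^{-2}$ when $V^*$ is only $C^1$.

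We know of no later proof of this particular statement. The closest results concern ordinary networks and need more machinery. In (Mhaskar, 2020), arbitrarily high rates are obtained for smooth activations, under a growth condition on the distribution of the weights, using partitions, positive quadrature and concentration inequalities. In (Siegel and Xu, 2024), high rates are obtained for smoothly parametrized families of units in type-2 Banach spaces, using a sampling argument.

Our proof combines two known elementary ideas. The first is that replacing a random vector by its mean on each cell of a partition causes only a second-order error in the expectation of a smooth function. This is standard in quantization (Pagès, 1998; Pagès and Wilbertz, 2012, proposition 2). The second is to connect the steps of a step function by extra pieces. Le Roux and Bengio mention this with vertical pieces in their section 2.5; here the pieces have positive length.

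Section 2 contains the entire proof and relies on none of these references. Section 3, which the proof does not need, examines the scope of the statement.

## 2 Approximation by affine neural networks

### 2.1 Core idea

Interpolation tries to make $V-V^*$ of order $h^{-2}$ at every point. This is more than eq. 1 requires. It is enough for the difference to be of order $h^{-1}$ and to have mean zero on each piece: the linear term of the error then vanishes, and what remains is quadratic. Continuity costs little, because $\tanh$ is bounded and $V$ can thus be changed at will on a set of length $h^{-2}$.

### 2.2 The error bound

Let $\|\cdot\|$ be the Euclidean norm. The variation of $V^*$ on an interval is the supremum of $\sum_j\|V^*(z_j)-V^*(z_{j-1})\|$ over finite increasing sequences in that interval.

**Theorem 1.** *Let $f^*=\phi_{V^*,\alpha^*,\beta^*}$, where the variation of $V^*$ on $[0,1]$ is less than $L<\infty$. For every $h\ge1$, there is a continuous piecewise affine $V$ with $h$ pieces and $V(0)=V(1)$ such that, for all $x\in\mathbb{R}^d$,*

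$$|\phi_{V,\alpha^*,\beta^*}(x)-f^*(x)|\le|\alpha^*|\,\frac{2+5L^2\|\tilde x\|^2}{h^2}. \tag{2}$$

*Proof.* For $h=1$, take $V=0$. Otherwise, let $n=\lfloor h/2\rfloor\ge h/3$, and let $s(z)$ be the variation of $V^*$ on $[0,z]$. Since $s$ is nondecreasing, the sets

$$I_i=\{z:\ (i-1)L/n\le s(z)<iL/n\},\qquad i=1,\dots,n,$$

are intervals which partition $[0,1]$. Discard those of length zero, and let $v_i$ be the mean of $V^*$ on $I_i$. Any two values of $V^*$ on $I_i$ are within $L/n$ of each other, so $\|V^*(z)-v_i\|\le L/n$ on $I_i$.

Since $|\tanh''|\le1$, Taylor's formula gives, for $z\in I_i$,

$$\Big|\tanh(V^*(z)\cdot\tilde x)-\tanh(v_i\cdot\tilde x)-\tanh'(v_i\cdot\tilde x)\,(V^*(z)-v_i)\cdot\tilde x\Big|\le\frac{L^2\|\tilde x\|^2}{2n^2}.$$

The linear term has integral zero over $I_i$, by the choice of $v_i$. Integrating and summing over $i$, we get

$$\Big|\int_0^1\tanh(V^*(z)\cdot\tilde x)\,dz-\sum_i|I_i|\tanh(v_i\cdot\tilde x)\Big|\le\frac{L^2\|\tilde x\|^2}{2n^2}. \tag{3}$$

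Now let $V$ equal $v_i$ on $I_i$, except on the last fraction $h^{-2}$ of that interval, where it moves affinely to the next mean (from the last mean, back to the first). Then $V$ is continuous, $V(0)=V(1)$, and $V$ has at most $2n\le h$ pieces, which we may subdivide to have exactly $h$. The connecting pieces have total length $h^{-2}$ and $|\tanh|\le1$, so

$$\Big|\int_0^1\tanh(V(z)\cdot\tilde x)\,dz-\sum_i|I_i|\tanh(v_i\cdot\tilde x)\Big|\le\frac{2}{h^2}. \tag{4}$$

Adding eqs. 3 and 4, using $n\ge h/3$ and multiplying by $|\alpha^*|$ gives eq. 2. $\square$

A piecewise $C^1$ function has finite variation, at most the integral of the norm of its derivative plus the sizes of its finitely many one-sided jumps. Theorem 1 therefore contains the theorem of Le Roux and Bengio, with

$$C=|\alpha^*|\Big(2+5L^2\max_{x\in K}\|\tilde x\|^2\Big)$$

on a compact set $K$. The same $V$ serves for every $K$. It has no vertical pieces, and it respects their convention that the last vertex equals the first.

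### 2.3 Ordinary versus affine networks

Le Roux and Bengio compare their bound with an upper bound of order $h^{-1}$ for ordinary networks. Averaging removes this difference.

**Corollary 1.** *Under the hypothesis of theorem 1, some ordinary network $f$ with at most $h$ hidden units satisfies, for all $x\in\mathbb{R}^d$,*

$$|f(x)-f^*(x)|\le\frac{|\alpha^*|L^2\|\tilde x\|^2}{2h^2}.$$

*Proof.* The derivation of eq. 3 holds for every $n\ge1$. Take $n=h$ and $f(x)=\beta^*+\alpha^*\sum_i|I_i|\tanh(v_i\cdot\tilde x)$. $\square$

## 3 Scope of the theorem

### 3.1 Would interpolation suffice?

The second derivative in the original proof cannot be removed by a better analysis of the same approximant.

**Proposition 1.** *There is a $C^1$ function $V^*$ whose piecewise affine interpolant $V$ at the points $0,1/h,\dots,1$ satisfies, for $h=4^m$ and all $x$,*

$$\phi_{V,1,0}(x)-\phi_{V^*,1,0}(x)\ge h^{-3/2}-O(h^{-2}).$$

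*Proof.* Consider the Weierstrass-type series

$$u(z)=\sum_{j\ge1}8^{-j}\cos(2\pi4^jz).$$

The differentiated series converges uniformly, so $u$ is $C^1$, and $|u|\le1/7$. Put $w=\operatorname{artanh}u$ and $V^*=(0,\dots,0,w)$. Then $\phi_{V^*,1,0}=\int_0^1u=0$.

Let $w_h$ be the interpolant of $w$. The function $\tanh w_h$ agrees with $u$ at the nodes, so for $m\ge1$ its trapezoid sum is

$$\frac1h\sum_{i=1}^hu(i/h)=\sum_{j\ge m}8^{-j}\ge h^{-3/2}.$$

On each piece, $|(\tanh w_h)''|\le\max|w'|^2$. Hence $\phi_{V,1,0}=\int_0^1\tanh w_h$ differs from this sum by $O(h^{-2})$. $\square$

### 3.2 Is the compactness of the input set necessary?

Eq. 2 holds at every $x$, but its constant grows with $\|x\|$. In general, no choice of approximants allows a single constant on all of $\mathbb{R}^d$, even for a polynomial $V^*$.

**Proposition 2.** *Let $d=3$, $V^*(z)=(1,z,z^2,0)$ and $f^*=\phi_{V^*,1,0}$. Every affine network with $h$ pieces satisfies*

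$$\delta:=\sup_{x\in\mathbb{R}^3}|\phi_{V,\alpha,\beta}(x)-f^*(x)|\ge\tfrac13h^{-3/2}.$$

*Proof.* Let $U$ consist of the first three coordinates of $V$. With $\operatorname{sign}0=0$, define

$$F(\omega)=\int_0^1\operatorname{sign}(\omega_1+\omega_2z+\omega_3z^2)\,dz,\qquad G(\omega)=\alpha\int_0^1\operatorname{sign}(U(z)\cdot\omega)\,dz.$$

For each network, take half the difference of its outputs at $t\omega$ and $-t\omega$, and let $t\to\infty$. Dominated convergence gives the limits $F(\omega)$ and $G(\omega)$, so $|F-G|\le\delta$ everywhere. It also shows that $F$ is continuous away from $0$, since a nonzero polynomial has finitely many roots.

The values of $U$ on one piece span a subspace of dimension at most 2. For a line or plane $S$ through the origin, let $G_S$ be the contribution to $G$ of the pieces whose span lies in $S$. We claim that $|G_S|\le\delta$.

Choose a nonzero $\omega\in S^\perp$ which is not orthogonal to the span of any remaining piece. This excludes only finitely many proper subspaces of $S^\perp$. On each remaining piece, $U(z)\cdot\omega$ vanishes at most once, so $G-G_S$ is continuous at $\omega$. Moreover, $G_S(\omega\pm\varepsilon\eta)=\pm G_S(\eta)$ for all $\eta$ and all $\varepsilon>0$. Thus

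$$G_S(\eta)=\lim_{\varepsilon\downarrow0}\tfrac12\big[(G-F)(\omega+\varepsilon\eta)-(G-F)(\omega-\varepsilon\eta)\big],$$

which proves the claim.

Let $P$ and $\ell$ range over the distinct planes and lines which occur as spans of pieces. There are at most $h$ of each. If $n_\ell$ of these planes contain $\ell$, then

$$G=\sum_PG_P-\sum_\ell(n_\ell-1)G_\ell.$$

We finish with the usual count of incidences (Kővári, Sós and Turán, 1954). Two distinct planes share only one line, so $\sum_\ell n_\ell(n_\ell-1)\le h(h-1)$ and hence $\sum_\ell(n_\ell-1)^2\le h^2$. The Cauchy–Schwarz inequality gives $\sum_\ell|n_\ell-1|\le h^{3/2}$. Therefore

$$1=F(1,0,0)\le(1+h+h^{3/2})\,\delta\le3h^{3/2}\delta.\qquad\square$$

### 3.3 Is finite variation necessary?

If $V^*$ were only required to be $C^1$ on the *open* intervals between its discontinuities, it could have infinite variation, as $\sin(1/z)$ does. The conclusion still holds when $V^*$ is bounded, at the price of a less elementary proof and of constants depending on $d$. One matches higher moments, in the spirit of (Mhaskar, 2020), using two classical facts:

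- If $g$ is $C^\infty$ on a compact interval, its uniform distance to the polynomials of degree at most $m$ is $O(m^{-q})$ for every $q$. This is Jackson's theorem (DeVore and Lorentz, 1993, chapter 7).
- The mean of an integrable map from a probability space to $\mathbb{R}^N$ is a convex combination of at most $N+1$ of its values (Bayer and Teichmann, 2006, corollary 2 and remark 2).

**Proposition 3.** *Let $V^*$ be bounded and measurable, $K\subset\mathbb{R}^d$ compact and $r>0$. Affine networks with $h$ pieces approximate $\phi_{V^*,\alpha^*,\beta^*}$ uniformly on $K$ with error $O(h^{-r})$.*

*Proof.* Let $M$ bound $|V^*(z)\cdot\tilde x|$ on $[0,1]\times K$. For large $h$, let $m$ be the largest integer with $(m+1)^d+1\le h/2$, so that $m$ is of order $h^{1/d}$. By the first fact, some polynomial $p$ of degree at most $m$ is within $\varepsilon=O(h^{-r})$ of $\tanh$ on $[-M,M]$.

The polynomials $x\mapsto p(V^*(z)\cdot\tilde x)$ lie in a space of dimension at most $(m+1)^d$, and their coefficients are bounded measurable functions of $z$. The second fact gives at most $h/2$ points $z_i$ and positive weights $\lambda_i$ of sum 1 such that, for all $x$,

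$$\int_0^1p(V^*(z)\cdot\tilde x)\,dz=\sum_i\lambda_i\,p(V^*(z_i)\cdot\tilde x).$$

With $\tanh$ in place of $p$, the two sides differ by at most $2\varepsilon$ on $K$. Place the values $V^*(z_i)$ on consecutive intervals of lengths $\lambda_i$, and join them as in theorem 1, using the fraction $h^{-r}$. The total error is at most $|\alpha^*|(2\varepsilon+2h^{-r})$. $\square$

Unbounded weight functions are not piecewise $C^1$ in the sense used by the original proof, and we make no claim about them.

## 4 Conclusions and discussion

The $O(h^{-2})$ bound for affine neural networks follows from two estimates: Taylor's formula around local means (eq. 3) and the cost of short connecting pieces (eq. 4). The second derivative falls on the transfer function rather than on the weight function, and the discontinuities need no separate treatment. The proof of theorem 1 uses only bounds on $\tanh$ and $\tanh''$, so it applies, with other constants, to any bounded transfer function with a bounded second derivative.

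By corollary 1, this rate does not distinguish affine networks from ordinary ones. Whether affine networks are easier to train, as Le Roux and Bengio also suggest, is a separate question which these bounds do not address.

## References

Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proceedings of the American Mathematical Society*, 134:3035–3040. Numbering as in arXiv:math/0502473.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

Kővári, T., Sós, V., and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57.

Le Roux, N. and Bengio, Y. (2007). Continuous neural networks. In *Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics*, PMLR 2:404–411.

Mhaskar, H. (2020). Dimension independent bounds for general shallow networks. *Neural Networks*, 123:142–152. arXiv:1908.09880.

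Pagès, G. (1998). A space quantization method for numerical integration. *Journal of Computational and Applied Mathematics*, 89:1–38.

Pagès, G. and Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: Foundation of dual quantization. arXiv:1010.4642.

Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537. arXiv:2101.12365.
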